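\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\intercal}
\newcommand{\Ltwo}{\mathbb{L}^2}

\begin{document}

\title{A Short Proof of the $\epsilon$-Nash Theorem for Major-Minor LQG Mean Field Games with a Latent Common Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
Firoozi, Caines and Jaimungal studied a linear quadratic game in which one major agent and many minor agents are coupled through a common process with a hidden Markov drift. We give a short, self-contained proof of their main theorem. A single completion of squares, carried out along the trajectories of the finite population, yields (i) the Nash property of the mean field laws in the limit, (ii) second order stability, and (iii) the $\epsilon$-Nash property with a rate. As in their work, the costs are convex, the filtered drift is square integrable, the coupled Riccati equations are taken to be solvable, and the offsets of the laws are driven by the unimpacted part of the common process. Their growth, Lipschitz, monotonicity and Hurwitz conditions are not needed. The same identity gives uniqueness among type-symmetric linear laws that are equilibria from every initial condition. An example shows that uniqueness can fail for a single initial condition.

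\section{Introduction}
Mean field game (MFG) theory, initiated in \cite{HMC2006} and \cite{LL2007}, obtains approximate equilibria of large stochastic games from a limiting problem. Huang \cite{Huang2010} added a major agent to the linear quadratic Gaussian (LQG) model and solved it by adjoining the mean field to each agent's state. Nonlinear versions are treated in \cite{NC2013,CZ2016}, and the finite horizon consistency equations are analysed in \cite{Huang2020}.

In models of trading, the agents also respond to signals that they do not control. Latent price drifts are considered in \cite{CJ2018} and general signals in \cite{ANV2023}, in both cases without a major agent. Firoozi, Caines and Jaimungal \cite{FCJ} combine a major agent with a latent Markov chain and a common noise. Their main result, \cite[Theorem 3]{FCJ}, is the subject of this paper.

\textit{Problem description:} The agents have linear dynamics and quadratic costs. Each cost involves a common process, which is moved by the major agent, by the averages of the minor agents, and by a hidden chain. We must show that the laws defined by the consistency equations of \cite{FCJ} are a Nash equilibrium of the infinite population, keep second moments bounded, and are an $\epsilon$-Nash equilibrium of large finite populations.

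\textit{Motivation:} The proof in \cite{FCJ} uses the Wonham filter, the G\^ateaux derivative calculations of \cite{FJCconvex}, martingale representation, and an ansatz for the adjoint processes. It imposes eight conditions on the resulting forward-backward equations. For stability and the $\epsilon$-Nash property it refers to \cite[Sections 5--6]{Huang2010}. The usual argument for this last step, still followed in recent work on related models \cite{ZZY2026}, confines the deviating control to a ball, couples the finite and limiting systems under each deviation, and then compares their costs. These steps can be dispensed with.

\textit{Methodology:} Seen by any one agent, the finite population system is the limiting system with a small extra drift. We apply It\^o's formula to the limiting value function along the finite population trajectory. If $v$ is the difference between the agent's control and its best response law, the result is
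\[
 \text{cost}=\text{constant}+\tfrac12\|v\|_R^2+O\big(\epsilon_N(1+\|v\|^2)\big),\qquad \epsilon_N\to0 .
\]
This holds for major and minor agents alike, for finite and infinite populations, and for every square integrable deviation that does not use the hidden processes. The square absorbs the error, and the theorem follows.

The ingredients have precedents. Completion of squares is classical \cite{YZ1999}. Evaluating a limiting value function along the finite system is the idea behind the convergence proofs for the master equation \cite{CDLL2019,CCP2018}. Projecting the latent drift, writing offsets as conditional expectations, and separating an agent's state from its mean field are devices of \cite{CJ2018}. The reduction of the consistency equations to one ODE and one linear equation follows \cite[Lemma 2]{Huang2020}. Our contribution is to arrange these so that one estimate proves the whole theorem.

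Two points in the statement of \cite{FCJ} must be made precise. First, its hypotheses refer to a solution of the coupled Riccati equations, and we list the existence of that solution as an assumption. Second, it calls the equilibria unique without saying in what sense. We prove uniqueness among linear laws that are equilibria from every initial condition. For one initial condition, or for one fixed $\epsilon$, uniqueness is false (Remark~\ref{rem:unique}).

Section~\ref{sec:model} sets out the game. Section~\ref{sec:mfg} constructs the laws, proves the theorem, and discusses its statement and implementation. Section~\ref{sec:conc} concludes.

\section{Major-Minor Systems with a Latent Common Process}\label{sec:model}

\subsection{Dynamics: Finite Population}

\subsubsection{Major and Minor Agents}
Agent $0$ is the major agent and has type $\theta_0=0$. Each minor agent $i\ge1$ has a type $\theta_i\in\{1,\dots,K\}$, and every type occurs. The game of size $N$ is played by agents $0,\dots,N$. An agent $i$ of type $k$ has state $x^i\in\mb R^n$ and control $u^i\in\mb R^m$, with
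\begin{equation}\label{eq:x}
 dx^i_t=\big(A_kx^i_t+B_ku^i_t+b_k(t)\big)dt+\sigma_k\,dw^i_t,\qquad t\in[0,T].
\end{equation}
The matrices are constant, $b_k$ is deterministic and square integrable, and $w^i$ is a Wiener process. Let $\pi^N_k$ be the fraction of type $k$ among agents $1,\dots,N$.

\begin{assumption}\label{as:types}
$\pi^N\to\pi$ as $N\to\infty$.
\end{assumption}

We put
\[
 \epsilon_N=N^{-1/2}+|\pi^N-\pi|,\qquad \epsilon_\infty=0 .
\]
The types are treated as deterministic. Independently sampled types are covered by conditioning, since no constant below depends on how the types are assigned.

\subsubsection{Common Process}
Let $x^{(N)}$ and $u^{(N)}$ be the averages of the minor agents' states and controls. The common process $y\in\mb R^n$ and its unimpacted part $y^L$ satisfy $y_0=y^L_0$ and
\begin{align}
 dy_t&=dy^L_t+\big(Fu^{(N)}_t+Hx^{(N)}_t+F_0u^0_t+H_0x^0_t\big)dt,\label{eq:y}\\
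 dy^L_t&=f(t,y^L_t,\Gamma_t)\,dt+\sigma\,dw_t .\label{eq:yL}
\end{align}
Here $\Gamma$ is a hidden finite state Markov chain, and $w$ is a hidden Wiener process in a filtration to which $\Gamma$ and $y^L$ are adapted. Let $\mc Y$ be the filtration of $y^L$, and let $\hat f_t=\E[f(t,y^L_t,\Gamma_t)\mid\mc Y_t]$, taken in a progressive version. All filtrations are augmented in the usual way.

\begin{assumption}\label{as:indep}
The process $y^L$, the $w^i$ and the $x^i_0$, $i\ge0$, are mutually independent. Moreover $\E x^i_0=0$, $\sup_i\E|x^i_0|^2<\infty$ and $\E|y_0|^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:f}
$\E\int_0^T|f(t,y^L_t,\Gamma_t)|\,dt<\infty$ and $\E\int_0^T|\hat f_t|^2dt<\infty$.
\end{assumption}

The independence of $y^L$ from the agents' data and the integrability of $f$ are implicit in the filtering step of \cite{FCJ}. The bound on $\hat f$ is part of its Assumption 9.

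\subsubsection{Control $\sigma$-Fields}
Let $\mc H$ be the filtration generated by $y^L$ and all the $x^i_0$ and $w^i$. By independence, the $w^i$ and all $\mc Y$-martingales are $\mc H$-martingales. Let $\Ltwo$ be the space of $\mc H$-progressive processes with $\|u\|^2=\E\int_0^T|u_t|^2dt<\infty$.

A deviating agent may use any control in $\Ltwo$. This includes the linear laws of \cite{FCJ}, and every square integrable control produced by a well-posed feedback on $y$ and the states of all agents. It excludes direct observation of $\Gamma$ and $w$.

\subsection{Cost Functionals: Finite Population}
Write $|a|_R^2=a^\tp Ra$ and $\|u\|_R^2=\E\int_0^T|u_t|_R^2dt$, and read tuples as column vectors. With $z^0=(y,x^0)$ and $z^i=(x^i,y)$ for $i\ge1$, an agent $i$ of type $k$ minimizes
\begin{equation}\label{eq:J}
 J_i=\tfrac12\E\Big[|z^i_T|^2_{G_k}+\int_0^T\big(|z^i_t|^2_{Q_k}+2z_t^{i\tp}S_ku^i_t+|u^i_t|^2_{R_k}\big)dt\Big].
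\end{equation}

\begin{assumption}\label{as:convex}
For $0\le k\le K$, the matrices $G_k,Q_k,R_k$ are symmetric, $G_k\ge0$, $R_k\ge\delta I$ with $\delta>0$, and $Q_k-S_kR_k^{-1}S_k^\tp\ge0$.
\end{assumption}

In particular, the integrand in \eqref{eq:J} is a nonnegative quadratic form, and $J_i\ge0$.

\section{Major-Minor LQG Mean Field Analysis}\label{sec:mfg}

\subsection{Mean Field Evolution}
The extended states are
\[
 X^0=X=(y,x^0,\bar x^1,\dots,\bar x^K),\qquad X^i=(x^i,X)\quad(i\ge1),
\]
where the mean fields $\bar x^l$ are defined below. A \emph{linear profile} $\phi$ consists of one law for each type,
\[
 \phi_k(Z)=\Lambda_k(t)Z+r^k_t,\qquad 0\le k\le K,
\]
with a continuous deterministic gain $\Lambda_k$ and an offset $r^k\in\Ltwo$. An agent $i$ of type $k$ \emph{follows} $\phi$ if $u^i=\phi_k(X^i)$. The mean fields of the profile are
\begin{equation}\label{eq:mf}
 \bar u^l=\phi_l(\bar x^l,X),\qquad d\bar x^l=(A_l\bar x^l+B_l\bar u^l+b_l)\,dt,\qquad\bar x^l_0=0,
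\end{equation}
for $1\le l\le K$.

Let $L_l$ be the block of $\Lambda_l$ that multiplies the agent's own state. Suppose that a minor agent $j$ of type $l$ follows $\phi$, and put $\xi^j=x^j-\bar x^l$. Subtracting \eqref{eq:mf} from \eqref{eq:x} cancels $X$ and the offset:
\begin{equation}\label{eq:xi}
 u^j-\bar u^l=L_l\xi^j,\qquad d\xi^j=(A_l+B_lL_l)\xi^jdt+\sigma_l\,dw^j .
\end{equation}
So the $\xi^j$ are independent and centred, with uniformly bounded second moments, \emph{whatever the remaining agents do}.

For the uniqueness statement we let the starting point vary. An \emph{initial condition} is obtained from the one above by adding constant vectors to $y_0$, to $x^0_0$, to each $\bar x^l_0$ together with all the $x^j_0$ of type $l$, and to the state of one further minor agent. The process $y^L$ is left unchanged. Then all but at most one of the $\xi^j$ remain centred, and each $X^i_0$ can be translated by an arbitrary vector.

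\subsection{Common Process: Infinite Population}
The game with $N=\infty$ is obtained by replacing $Fu^{(N)}+Hx^{(N)}$ in \eqref{eq:y} with $\sum_l\pi_l(F\bar u^l+H\bar x^l)$.

We do not need an equation for the filter. By the tower property,
\[
 \hat m_t=y^L_t-y^L_0-\int_0^t\hat f_\tau\,d\tau
\]
is a $\mc Y$-martingale. It is continuous with quadratic variation $\sigma\sigma^\tp t$, and hence square integrable. The offsets will come from the following lemma.

\begin{lemma}\label{lem:back}
Let $D$ be a continuous deterministic matrix function and let $g\in\Ltwo$. The equation
\[
 -ds=(Ds+g)\,dt-d\nu,\qquad s_T=0,
\]
has exactly one solution in which $s\in\Ltwo$ and $\nu$ is a square integrable $\mc H$-martingale with $\nu_0=0$. It satisfies $\E\sup_t|s_t|^2<\infty$. If $g$ is $\mc Y$-progressive, then $s$ is $\mc Y$-adapted.
\end{lemma}

\begin{proof}
Let $\dot\Psi=\Psi D$ and $\Psi_0=I$. By the product rule, the equation says that $\Psi_ts_t+\int_0^t\Psi g\,d\tau$ is a square integrable martingale and $s_T=0$. This is equivalent to
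\[
 s_t=\Psi_t^{-1}\,\E\Big[\int_t^T\Psi_\tau g_\tau\,d\tau\Bigm|\mc H_t\Big].
\]
Doob's inequality gives the bound. If $g$ is $\mc Y$-progressive, independence lets us replace $\mc H_t$ by $\mc Y_t$.
\end{proof}

\subsection{The Agents' Regulation Problems: Infinite Population}
Fix a linear profile $\phi$. Define $\mb A_0$, $\mb B_0$ and $\mb M^0$ by substituting $\bar u^l=\phi_l(\bar x^l,X)$ and collecting terms in
\[
 \mb A_0X+\mb B_0u^0+\mb M^0=
 \begin{bmatrix}
 \hat f+F_0u^0+H_0x^0+\sum_l\pi_l(F\bar u^l+H\bar x^l)\\
 A_0x^0+B_0u^0+b_0\\
 (A_l\bar x^l+B_l\bar u^l+b_l)_{1\le l\le K}
 \end{bmatrix}.
\]
For $k\ge1$ put
\[
 \mb A_k=\begin{bmatrix}A_k&0\\0&\mb A_0+\mb B_0\Lambda_0\end{bmatrix},\qquad
 \mb B_k=\begin{bmatrix}B_k\\0\end{bmatrix},\qquad
 \mb M^k=\begin{bmatrix}b_k\\ \mb M^0+\mb B_0r^0\end{bmatrix}.
\]
For every $k\ge0$, the matrix $\mb B_k$ is constant and $\mb A_k$ is affine in the gains. The process $\mb M^k$ is a constant linear combination of $\hat f$, the $b_l$ and the offsets.

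Suppose that an agent $i$ of type $k\ge0$ uses $u\in\Ltwo$ while all other agents follow $\phi$. For $N=\infty$,
\begin{equation}\label{eq:ext}
 dX^i=(\mb A_kX^i+\mb B_ku+\mb M^k)\,dt+d\mu^i,
\end{equation}
where $\mu^0=(\hat m,\sigma_0w^0,0)$ and $\mu^i=(\sigma_kw^i,\mu^0)$ for $i\ge1$. The vector $z^i$ consists of the first $2n$ coordinates of $X^i$. So \eqref{eq:J} can be written in terms of $X^i$, with weights $\mb G_k,\mb Q_k,\mb S_k$ obtained by padding $G_k,Q_k,S_k$ with zeros.

Define a second linear profile $\hat\phi_k(Z)=\hat\Lambda_kZ+\hat r^k$ by
\begin{gather}
 \hat\Lambda_k=-R_k^{-1}(\mb S_k^\tp+\mb B_k^\tp\Pi_k),\qquad \hat r^k=-R_k^{-1}\mb B_k^\tp s^k,\label{eq:br}\\
 -\dot\Pi_k=\Pi_k\mb A_k+\mb A_k^\tp\Pi_k+\mb Q_k-\hat\Lambda_k^\tp R_k\hat\Lambda_k,\qquad\Pi_k(T)=\mb G_k,\label{eq:ric}\\
 -ds^k=\big[(\mb A_k+\mb B_k\hat\Lambda_k)^\tp s^k+\Pi_k\mb M^k\big]dt-d\nu^k,\qquad s^k_T=0.\label{eq:off}
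\end{gather}
For fixed $\phi$, the symmetric solution of the standard Riccati equation \eqref{eq:ric} cannot blow up. Indeed, by Assumption~\ref{as:convex} its right side is $\Pi_k(\mb A_k+\mb B_k\hat\Lambda_k)+(\mb A_k+\mb B_k\hat\Lambda_k)^\tp\Pi_k$ plus a nonnegative matrix, so $\Pi_k\ge0$. Also, $\Pi_k$ is at most the solution of the linear equation obtained by deleting the last term of \eqref{eq:ric}. Lemma~\ref{lem:back} then solves \eqref{eq:off}. Thus $\hat\phi$ is well defined, and it does not depend on the initial condition.

\subsection{Nash and $\epsilon$-Nash Equilibria}
The \emph{consistency equations} are $\hat\phi=\phi$. Written in blocks, they are equations (68)--(69) of \cite{FCJ}. There $d\nu^k$ is expressed as a stochastic integral, whose integrand does not enter the laws.

Setting $\Lambda_k=\hat\Lambda_k$ in $\mb A_0,\dots,\mb A_K$ turns \eqref{eq:ric} into a closed ODE for $(\Pi_0,\dots,\Pi_K)$ with a polynomial right side. We call it the \emph{coupled Riccati system}. It has at most one solution.

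\begin{assumption}\label{as:ric}
The coupled Riccati system has a solution on $[0,T]$.
\end{assumption}

Assumptions 9--17 of \cite{FCJ} are stated in terms of this solution and so presuppose it. It is an explicit hypothesis in the companion paper \cite[Assumption 10]{FJCconvex}.

For $1\le N\le\infty$, let $J^N_i(u;\phi)$ be the cost of agent $i$ when it uses $u$ and all other agents follow $\phi$. Let $J^N_i(\phi)$ be its cost when it also follows $\phi$. In each case the system is linear with square integrable inputs, and hence well posed. Put
\[
 \Delta_N(\phi)=\sup_{i}\Big[J^N_i(\phi)-\inf_{u\in\Ltwo}J^N_i(u;\phi)\Big],
\]
the supremum being over the agents in the game. The profile is a Nash equilibrium if $\Delta_N(\phi)=0$, and an $\epsilon$-Nash equilibrium if $\Delta_N(\phi)\le\epsilon$. Below, $C$ denotes constants that may depend on the model, the profile and the initial condition, but not on $N$, $i$ or $u$.

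\begin{lemma}\label{lem:key}
Let Assumptions \ref{as:types}--\ref{as:convex} hold. Fix a linear profile $\phi$ and an initial condition, and let $1\le N\le\infty$. Suppose that an agent $i$ of type $k\ge0$ uses $u\in\Ltwo$ while all other agents follow $\phi$, and put $v=u-\hat\phi_k(X^i)$. Then
\begin{gather}
 \E\sup_t|X^i_t|^2\le C(1+\|v\|^2),\label{eq:mom}\\
 \big|J^N_i(u;\phi)-c_i-\tfrac12\|v\|^2_{R_k}\big|\le C\epsilon_N(1+\|v\|^2),\label{eq:key}
\end{gather}
where $c_i$ depends on neither $u$ nor $N$, and $|c_i|\le C$.
\end{lemma}

\begin{proof}
\emph{The extra drift.} For finite $N$, equation \eqref{eq:ext} holds with one further term $\iota e\,dt$. Here $\iota$ is the inclusion of the $y$ coordinates and
\begin{equation}\label{eq:e}
 e=\sum_{l=1}^K(\pi^N_l-\pi_l)(F\bar u^l+H\bar x^l)
 +\frac1N\sum_{j=1}^N\big[F(u^j-\bar u^{\theta_j})+H(x^j-\bar x^{\theta_j})\big].
\end{equation}
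For $N=\infty$ put $e=0$. By \eqref{eq:xi}, the terms with $j\ne i$ add up to
\[
 \zeta=\frac1N\sum_{j\ne i}(FL_{\theta_j}+H)\xi^j .
\]
The summands are independent, and all but at most one are centred. Hence $\|\zeta\|\le CN^{-1/2}$. Every other term of \eqref{eq:e} has a coefficient of size at most $\epsilon_N$. Since $u=\hat\Lambda_kX^i+\hat r^k+v$, this gives
\begin{equation}\label{eq:ept}
 |e|\le|\zeta|+C\epsilon_N\Big(|X^i|+|v|+|\hat r^k|+\sum_l|r^l|\Big).
\end{equation}
The numbers $\epsilon_N$ are bounded. So the drift of $X^i$ is at most $C(|X^i|+|v|)$ plus a process of norm at most $C$. The inequalities of Gronwall and Doob give \eqref{eq:mom}, and then \eqref{eq:ept} gives
\begin{equation}\label{eq:eL2}
 \|e\|\le C\epsilon_N(1+\|v\|).
\end{equation}

\emph{The square.} Drop the indices $i$ and $k$, and let $V=\frac12X^\tp\Pi X+s^\tp X$. Then $V_T$ is the terminal cost. Let $\ell=\frac12|X|^2_{\mb Q}+X^\tp\mb Su+\frac12|u|^2_R$ be the running cost. It\^o's formula and \eqref{eq:off} give
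\[
 dV+\ell\,dt=\big[h+(\Pi X+s)^\tp\iota e\big]dt+d\beta+(\Pi X+s_-)^\tp d\mu+X^\tp d\nu,
\]
where $d\beta=\frac12\sum_{a,b}\Pi_{ab}\,d[\mu_a,\mu_b]+\sum_ad[\nu_a,\mu_a]$, $\beta_0=0$, and
\[
 h=\ell+\tfrac12X^\tp\dot\Pi X+(\Pi X+s)^\tp(\mb AX+\mb Bu+\mb M)
 -X^\tp\big[(\mb A+\mb B\hat\Lambda)^\tp s+\Pi\mb M\big].
\]
By \eqref{eq:br}, $\Pi\mb B+\mb S=-\hat\Lambda^\tp R$ and $\mb B^\tp s=-R\hat r$. Together with \eqref{eq:ric}, these give
\begin{align*}
 h&=\tfrac12|\hat\Lambda X|^2_R-(\hat\Lambda X+\hat r)^\tp Ru+\tfrac12|u|^2_R+(\hat\Lambda X)^\tp R\hat r+s^\tp\mb M\\
 &=\tfrac12|v|^2_R-\tfrac12|\hat r|^2_R+s^\tp\mb M .
\end{align*}
The two stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, because $\sup_t|X_t|$, $\sup_t|s_t|$, $\mu_T$ and $\nu_T$ are square integrable. Therefore
\begin{equation}\label{eq:id}
 J^N_i(u;\phi)=c_i+\tfrac12\|v\|^2_R+\E\int_0^T(\Pi X+s)^\tp\iota e\,dt,
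\end{equation}
where
\[
 c_i=\E\Big[V_0+\beta_T+\int_0^T\big(s^\tp\mb M-\tfrac12|\hat r|^2_R\big)dt\Big].
\]
This constant involves neither $u$ nor $N$, and it is bounded uniformly in $i$. The Cauchy--Schwarz inequality, with \eqref{eq:mom} and \eqref{eq:eL2}, bounds the last term of \eqref{eq:id} and proves \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm}
Under Assumptions \ref{as:types}--\ref{as:ric}, the consistency equations have exactly one solution $\phi^*$, and its offsets are $\mc Y$-adapted. For every initial condition, the following hold.
\begin{itemize}
\item[(i)] The profile $\phi^*$ is a Nash equilibrium of the infinite population. Each agent's equilibrium control is its only optimal control in $\Ltwo$.
\item[(ii)] When all agents follow $\phi^*$, with $C$ independent of $N$,
\[
 \sup_{t\in[0,T],\ 0\le i\le N}\E\big(|x^i_t|^2+|x^{(N)}_t|^2+|\bar x_t|^2+|y_t|^2\big)\le C .
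\]
\item[(iii)] For all $N$ and $0\le i\le N$,
\[
 \Delta_N(\phi^*)\le C\epsilon_N,\qquad|J^N_i(\phi^*)-J^\infty_i(\phi^*)|\le C\epsilon_N .
\]
In particular, for each $\epsilon>0$, $\phi^*$ is an $\epsilon$-Nash equilibrium for all large $N$.
\end{itemize}
The equilibria in (i) and (iii) are unique among linear profiles, in the following sense. If $\Delta_\infty(\phi)=0$ for every initial condition, or if $\Delta_N(\phi)\to0$ for every initial condition, then $\phi=\phi^*$. This remains true when only deviations to linear laws are counted in $\Delta_N$.
\end{theorem}

\begin{proof}
The coupled Riccati system determines the gains. Substituting $r^k=-R_k^{-1}\mb B_k^\tp s^k$ in $\mb M^0,\dots,\mb M^K$ turns \eqref{eq:off} into one linear equation for $(s^0,\dots,s^K)$. Its coefficients are deterministic, and its forcing is linear in $\hat f$ and the $b_l$. Lemma~\ref{lem:back} gives a unique solution, which is $\mc Y$-adapted. This defines $\phi^*$.

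Apply Lemma~\ref{lem:key} with $\phi=\hat\phi=\phi^*$. Agent $i$ follows $\phi^*$ exactly when $v=0$.

\underline{Part (i)}: For $N=\infty$, \eqref{eq:key} reads $J^\infty_i(u;\phi^*)=c_i+\frac12\|v\|^2_{R_k}$. The minimum is $c_i$, and it is attained only at $v=0$.

\underline{Part (ii)}: Take $v=0$ in \eqref{eq:mom} for each $i$, and use Jensen's inequality for the average $x^{(N)}$.

\underline{Part (iii)}: Taking $v=0$ in \eqref{eq:key} gives $|J^N_i(\phi^*)-c_i|\le C\epsilon_N$, and $c_i=J^\infty_i(\phi^*)$. For any $u$, \eqref{eq:key} gives
\[
 J^N_i(u;\phi^*)\ge c_i-C\epsilon_N+\big(\tfrac\delta2-C\epsilon_N\big)\|v\|^2 .
\]
So $\Delta_N(\phi^*)\le2C\epsilon_N$ whenever $C\epsilon_N\le\delta/2$. For the remaining $N$ it suffices to enlarge the constant, since all costs are nonnegative and $J^N_i(\phi^*)$ is bounded.

\underline{Uniqueness}: Let all agents follow $\phi$. Fix an agent $i$ of type $k$ and an initial condition. Write $X^{i,N}$ for its extended state, and put $v^N=(\phi_k-\hat\phi_k)(X^{i,N})$. The linear deviation $\hat\phi_k$ has $v=0$. Applying \eqref{eq:key} to both controls gives
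\[
 \big(\tfrac\delta2-C\epsilon_N\big)\|v^N\|^2\le\Delta_N(\phi)+2C\epsilon_N .
\]
Under the first hypothesis, $v^\infty=0$. Under the second, $\|v^N\|\to0$, and so $\|e\|\to0$ by \eqref{eq:eL2}. The processes $X^{i,N}$ and $X^{i,\infty}$ solve the same linear equation apart from $e$. Hence $\|X^{i,N}-X^{i,\infty}\|\to0$, and again $v^\infty=0$.

Now translate $X^i_0$ by a vector $a$. This changes $X^{i,\infty}_t$ by $\Phi_ta$, where $\Phi$ is the fundamental matrix of $\mb A_k+\mb B_k\Lambda_k$. Since $v^\infty=0$ before and after the translation, $(\Lambda_k-\hat\Lambda_k)\Phi_ta=0$ for all $a$. As $\Phi_t$ is invertible, $\Lambda_k=\hat\Lambda_k$. Then $v^\infty=0$ gives $r^k=\hat r^k$. Thus $\phi$ solves the consistency equations, and $\phi=\phi^*$.
\end{proof}

\subsection{The Statement and Its Implementation}
The proof is complete. This subsection shows that the two clarifications made in the introduction are necessary, and examines what the agents must observe.

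\begin{remark}[Solvability]
The uniqueness argument derives $\hat\phi=\phi$ without using Assumption~\ref{as:ric}. So that assumption is necessary for a linear profile to be an equilibrium from every initial condition.

It does not follow from convexity. Take $n=m=K=1$, $A_1=0$, $B_1=R_1=1$, $Q_1=0$, $S_1=0$, $F=-2$ and $F_0=H_0=H=0$. Give the minor agents the terminal cost $\frac12(x^i_T+y_T)^2$. The combination $p=(\Pi_1)_{11}-2(\Pi_1)_{12}+(\Pi_1)_{14}$ then satisfies $\dot p=p^2$ and $p(T)=-1$. It blows up if $T\ge1$.
\end{remark}

\begin{remark}[Uniqueness]\label{rem:unique}
For a fixed $\epsilon$, a small perturbation of the offsets of $\phi^*$ is again $\epsilon$-Nash for large $N$, by \eqref{eq:key}. Uniqueness in (iii) can therefore only be asymptotic.

Requiring optimality from every initial condition is the usual closed-loop convention \cite{SY2020}. Without it one meets informational non-uniqueness \cite{BO1999}, as follows. Take $n=m=K=1$, zero initial states, $f=-y^L$, and
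\[
 A_0=\sigma_0=F_0=H_0=b_0=b_1=0,\quad A_1=H=-1,\quad B_0=B_1=F=\sigma=1 .
\]
Give every agent the cost $\frac12\E[y_T^2+\int_0^T(u^i_t)^2dt]$. For $N=\infty$ we have $y=y^L+\bar x$, and $\phi^*=0$. For any $\lambda\in\mb R$, consider the linear profile
\[
 u^0_t=\alpha_t:=-\lambda(1-e^{t-T})e^{t-T}y^L_t,\qquad u^i_t=\lambda\Big(x^0_t-\int_0^t\alpha_\tau d\tau\Big).
\]
The minor agents' controls vanish, which is optimal for them. If the major agent uses $\alpha+a$, then
\[
 y_T=y^L_T+\lambda\int_0^T(1-e^{t-T})a_t\,dt .
\]
Since $\E[y^L_T\mid\mc H_t]=e^{t-T}y^L_t$, the term of its cost that is linear in $a$ vanishes. So every $\lambda$ gives a different Nash equilibrium from this initial condition.

The additional hypotheses of \cite{FCJ} do not exclude the example. Its Hurwitz matrix is $-1$, and its monotonicity conditions hold with $\beta_2=0$ and the auxiliary matrices $-(1,0,1)$ and $-(0,1,0,1)$.
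\end{remark}

\begin{remark}[The limiting common process]
Our laws use the actual process $y$. In \cite{FCJ} they are written with its limit $\bar y$, and the theorem holds for that reading too. In that case $X^i$, with $\bar y$ in place of $y$, solves \eqref{eq:ext} exactly. Moreover $y=\bar y+\int_0^\cdot e\,dt$, where $e$ still obeys \eqref{eq:ept} and \eqref{eq:eL2}. The cost is quadratic, so replacing $\bar y$ by $y$ changes it by at most $C\|e\|(1+\|v\|+\|e\|)$. Hence \eqref{eq:key} persists, and the rest of the proof is unchanged.
\end{remark}

As in \cite{FCJ}, the offsets $r=(r^0,\dots,r^K)$ of $\phi^*$ are functionals of $y^L$. In a finite population the agents see $y$ rather than $y^L$. They can, however, form the estimate
\begin{equation}\label{eq:eta}
 \eta_t=y_t-\int_0^t\Big(F_0u^0+H_0x^0+\sum_l\pi_l(F\bar u^l+H\bar x^l)\Big)d\tau .
\end{equation}
This requires $F_0u^0$, as does the recovery of $y^L$ in the limiting model. Unless the major agent deviates, its control can be computed from its law.

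\begin{corollary}
Let Assumptions \ref{as:types}--\ref{as:ric} hold, with the unshifted initial condition. For each $\epsilon>0$ there is a non-anticipative Lipschitz functional $g$ with the following property. If $r$ is replaced by $g(\eta)$ in $\phi^*$ and in \eqref{eq:mf}, the resulting laws are $\epsilon$-Nash for all large $N$. They use only the agent's own state and the histories of $x^0$, $y$ and $F_0u^0$.
\end{corollary}

\begin{proof}
Fix $0<\kappa\le1/4$. Step processes whose values are bounded Lipschitz functions of finitely many earlier values of $y^L$ are dense among the $\mc Y$-progressive elements of $\Ltwo$. Choose such a $g$ with $\|g(y^L)-r\|\le\kappa$, and let $\gamma$ be its Lipschitz constant for the supremum norm. Equations \eqref{eq:mf} and \eqref{eq:eta}, and the closed loop, are then Lipschitz and have unique causal solutions.

We have $\eta=y^L+\int_0^\cdot e\,dt$. So $\rho=g(\eta)-r$ satisfies $\|\rho\|\le\kappa+\gamma T\|e\|$. The replacement preserves \eqref{eq:xi}. It adds at most $C|\rho|$ to the drift of $X^i$ and at most $C\epsilon_N|\rho|$ to \eqref{eq:ept}. With $v=u-\phi^*_k(X^i)$, the proof of Lemma~\ref{lem:key} now gives
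\begin{gather*}
 \|e\|\le C\epsilon_N(1+\|v\|+\|\rho\|),\\
 \big|J^N_i-c_i-\tfrac12\|v\|^2_{R_k}\big|\le C(\|e\|+\|\rho\|)(1+\|v\|+\|\rho\|),
\end{gather*}
with $C$ independent of $g$. Take $N$ so large that $\epsilon_N\le\kappa$ and $C\gamma T\epsilon_N\le\kappa/2$. Then $\|\rho\|\le2\kappa(1+\|v\|)$, so \eqref{eq:key} holds with $\kappa$ in place of $\epsilon_N$.

An agent that follows the modified law has $v=\rho^k$. Hence $\|v\|\le4\kappa$, and its cost is at most $c_i+C\kappa$. For small $\kappa$, every deviation costs at least $c_i-C\kappa$, as in Part (iii). It remains to choose $2C\kappa\le\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:conc}
For convex costs and a solvable coupled Riccati system, the theorem of \cite{FCJ} follows from the cancellation \eqref{eq:xi} and the identity \eqref{eq:id}. Together they give the Nash property, second order stability, the $\epsilon$-Nash property at rate $N^{-1/2}+|\pi^N-\pi|$, and uniqueness among linear profiles that are equilibria from every initial condition. The latent chain enters only through the square integrable process $\hat f$. The argument therefore applies unchanged to any hidden drift that satisfies Assumptions \ref{as:indep} and \ref{as:f}.

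\begin{thebibliography}{99}

\bibitem{HMC2006}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines, ``Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle,'' {\em Communications in Information and Systems}, vol.~6, no.~3, pp.~221--252, 2006.

\bibitem{LL2007}
J.-M. Lasry and P.-L. Lions, ``Mean field games,'' {\em Japanese Journal of Mathematics}, vol.~2, no.~1, pp.~229--260, 2007.

\bibitem{Huang2010}
M.~Huang, ``Large-population LQG games involving a major player: the Nash certainty equivalence principle,'' {\em SIAM Journal on Control and Optimization}, vol.~48, no.~5, pp.~3318--3353, 2010.

\bibitem{NC2013}
M.~Nourian and P.~E. Caines, ``$\epsilon$-Nash mean field game theory for nonlinear stochastic dynamical systems with major and minor agents,'' {\em SIAM Journal on Control and Optimization}, vol.~51, no.~4, pp.~3302--3331, 2013.

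\bibitem{CZ2016}
R.~Carmona and X.~Zhu, ``A probabilistic approach to mean field games with major and minor players,'' {\em Annals of Applied Probability}, vol.~26, no.~3, pp.~1535--1580, 2016.

\bibitem{Huang2020}
M.~Huang, ``Linear-quadratic mean field games with a major player: Nash certainty equivalence versus master equations,'' arXiv:2009.13050, 2020.

\bibitem{CJ2018}
P.~Casgrain and S.~Jaimungal, ``Mean field games with partial information for algorithmic trading,'' arXiv:1803.04094, 2018.

\bibitem{ANV2023}
E.~Abi~Jaber, E.~Neuman, and M.~Vo{\ss}, ``Equilibrium in functional stochastic games with mean-field interaction,'' arXiv:2306.05433, 2023.

\bibitem{FCJ}
D.~Firoozi, P.~E. Caines, and S.~Jaimungal, ``Mean field game systems with common noise and Markovian latent processes,'' arXiv:1809.07865, 2018.

\bibitem{FJCconvex}
D.~Firoozi, S.~Jaimungal, and P.~E. Caines, ``Convex analysis for LQG systems with applications to major minor LQG mean-field game systems,'' arXiv:1810.07551, 2018.

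\bibitem{ZZY2026}
X.~Zhang, X.~Zhang, and W.~Yao, ``Linear-quadratic-Gaussian major-minor mean field games without perfect recall,'' arXiv:2612.23827, 2026.

\bibitem{YZ1999}
J.~Yong and X.~Y. Zhou, {\em Stochastic Controls: Hamiltonian Systems and HJB Equations}. New York: Springer, 1999.

\bibitem{CDLL2019}
P.~Cardaliaguet, F.~Delarue, J.-M. Lasry, and P.-L. Lions, {\em The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CCP2018}
P.~Cardaliaguet, M.~Cirant, and A.~Porretta, ``Remarks on Nash equilibria in mean field game models with a major player,'' arXiv:1811.02811, 2018.

\bibitem{SY2020}
J.~Sun and J.~Yong, {\em Stochastic Linear-Quadratic Optimal Control Theory: Open-Loop and Closed-Loop Solutions}. Springer, 2020.

\bibitem{BO1999}
T.~Ba\c{s}ar and G.~J. Olsder, {\em Dynamic Noncooperative Game Theory}, 2nd~ed. Philadelphia: SIAM, 1999.

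\end{thebibliography}

\end{document}
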